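\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title[Minimizer Sets over Arbitrary Finite Lattices]
{Decomposition-Closed Sublattices as Minimizer Sets\\ over Arbitrary Finite Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how much of modularity can be kept when the Alkan--Yildiz characterization of minimizer sets is carried from finite distributive lattices to all finite lattices. The submodular inequality can always be kept: every decomposition-closed sublattice of a finite lattice is the minimizer set of a submodular function. The supermodular inequality cannot: every nondistributive variety contains a finite lattice with a decomposition-closed sublattice that is not the minimizer set of any supermodular, or even quasisupermodular, function. We also find the cost of keeping both inequalities approximately, for functions with minimum zero. If the first is relaxed by a factor $\alpha\in[1,2]$, then the worst-case factor needed in the second, over decomposition-closed sublattices of length at most $\ell$, has exact order $\ell^{\,1-\log_2\alpha}$ and is at least $2$.
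\end{abstract}

\maketitle

\section{Introduction}

Which subsets of a lattice can be selected by minimizing a modular function? For finite distributive lattices, Alkan and Yildiz \cite{AY} show that the answer is the decomposition-closed sublattices. They note that this answer is wrong for the pentagon, and they ask about wider classes of lattices and of functions.

Modularity consists of two inequalities, submodularity and supermodularity. The pentagon example shows only that one function cannot always satisfy both, since in that example either one can be had separately. We prove that in general the two inequalities behave in opposite ways. In every finite lattice, each decomposition-closed sublattice is the minimizer set of a submodular function, although an arbitrary sublattice need not be. For supermodular functions, the same statement fails in every variety of lattices that is not distributive.

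We then measure the failure. For functions with minimum zero, we determine up to an absolute constant the worst-case tradeoff between the factors by which the two inequalities must be relaxed. In particular, a pair of fixed factors serves for all finite lattices if and only if both are at least $2$. The upper bounds come from a modular quotient that every decomposition-closed sublattice turns out to carry. The lower bounds come from explicit lattices.

\section{Setup}

Throughout, $S$ is a finite lattice and sublattices are nonempty. The \emph{length} of a lattice is the largest number of steps in one of its chains. A function $F:S\to[0,\infty)$ \emph{realizes} a nonempty set $Q$ if $F^{-1}(0)=Q$. Thus a real function has minimizer set $Q$ exactly when it realizes $Q$ after its minimum is subtracted.

\begin{definition}[\cite{AY}]
A sublattice $Q$ of $S$ is \emph{decomposition closed} if, for all $s,t\in S$,
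\[
s\wedge t\in Q \ \text{ and }\ s\vee t\in Q \quad\Longrightarrow\quad s,t\in Q .
\]
\end{definition}

\begin{definition}
Let $\alpha,\beta\ge1$. A function $F:S\to[0,\infty)$ is \emph{$\alpha$-submodular} if
\[
F(s\wedge t)+F(s\vee t)\le\alpha\,\bigl(F(s)+F(t)\bigr)\qquad\text{for all } s,t\in S,
\]
and \emph{$\beta$-supermodular} if
\[
F(s)+F(t)\le\beta\,\bigl(F(s\wedge t)+F(s\vee t)\bigr)\qquad\text{for all } s,t\in S .
\]
With factor $1$ these inequalities define \emph{submodular} and \emph{supermodular} real functions. A function satisfying both is \emph{modular}.
\end{definition}

We also use the ordinal weakening of supermodularity due to Milgrom and Shannon \cite{MS}. A function $G:S\to\mathbb R$ is \emph{quasisupermodular} if, for all $s,t\in S$,
\begin{align}
G(s)\ge G(s\wedge t)&\ \Longrightarrow\ G(s\vee t)\ge G(t),\label{eq:weak}\\
G(s)> G(s\wedge t)&\ \Longrightarrow\ G(s\vee t)> G(t).\label{eq:strict}
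\end{align}

\begin{proposition}\label{prop:easy}
If $Q$ is realized by a function that is $\alpha$-submodular and $\beta$-supermodular, then $Q$ is a decomposition-closed sublattice. Conversely, every decomposition-closed sublattice has such a realization with $\alpha=\beta=2$.
\end{proposition}

\begin{proof}
Either defining inequality forces its left side to vanish whenever its right side does. This gives the first statement. For the second, let $F$ be the indicator function of $S\setminus Q$. The two sums $F(s)+F(t)$ and $F(s\wedge t)+F(s\vee t)$ lie in $\{0,1,2\}$, and one is zero exactly when the other is.
\end{proof}

The theorem of Alkan and Yildiz \cite[Theorem 1]{AY} says that one can take $\alpha=\beta=1$ when $S$ is distributive. Our first result keeps $\alpha=1$ with no assumption on $S$ beyond finiteness.

\begin{theorem}\label{thm:sub}
Every decomposition-closed sublattice $Q$ of a finite lattice is realized by a submodular function with values in $\{0,1,\dots,\ell+2\}$, where $\ell$ is the length of $Q$.
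\end{theorem}

It is not enough here to assume that $Q$ is a sublattice (Appendix~\ref{app:diag}). The next result shows that the other half of modularity admits no extension to a larger variety. A \emph{variety} is a class of lattices closed under products, sublattices and homomorphic images.

\begin{theorem}\label{thm:super}
For a variety $\mathcal V$ of lattices, the following are equivalent.
\begin{enumerate}
\item[(a)] All members of $\mathcal V$ are distributive.
\item[(b)] In every finite member of $\mathcal V$, every decomposition-closed sublattice is the minimizer set of a supermodular function.
\item[(c)] In every finite member of $\mathcal V$, every decomposition-closed sublattice is the minimizer set of a quasisupermodular function.
\end{enumerate}
\end{theorem}

Finally, let $B(\alpha,\ell)$ be the infimum of those $\beta$ for which every decomposition-closed sublattice of length at most $\ell$, in every finite lattice, is realized by a function that is both $\alpha$-submodular and $\beta$-supermodular.

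\begin{theorem}\label{thm:trade}
Let $1\le\alpha\le2$ and put $p=1-\log_2\alpha$. For every integer $\ell\ge1$,
\[
\max\Bigl\{2,\ \frac{\ell^{\,p}}{48}\Bigr\}\ \le\ B(\alpha,\ell)\ \le\ 2(\ell+2)^p .
\]
The lower bound $2$ holds even if no submodularity requirement is imposed.
\end{theorem}

So neither constant in Proposition~\ref{prop:easy} can be lowered, however much the other is raised. At the other end of the range, exact submodularity costs a factor linear in $\ell$ in the worst case.

\section{Full Intervals and Overview of Proof}

Intervals $[a,b]$ are always taken in $S$. Given a sublattice $Q$ and $a\le b$ in $Q$, call $[a,b]$ \emph{full} if $[a,b]\subseteq Q$. We write $N_5=\{0,x,y,z,1\}$ for the pentagon, with $0<x<y<1$ and $z$ incomparable to $x$ and $y$. We write $M_3=\{0,a,b,c,1\}$ for the diamond, with atoms $a,b,c$.

Three classical facts will be used; all can be found in \cite{Gratzer}.
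\begin{enumerate}
\item[(F1)] (Gr\"atzer--Schmidt.) A reflexive relation $\equiv$ on a lattice is a congruence if it has the following three properties. First, $a\equiv b$ if and only if $a\wedge b\equiv a\vee b$. Second, $a\le b\le c$ and $a\equiv b\equiv c$ imply $a\equiv c$. Third, $a\le b$ and $a\equiv b$ imply $a\wedge q\equiv b\wedge q$ and $a\vee q\equiv b\vee q$ for all $q$.
\item[(F2)] The height function of a finite modular lattice is a strictly increasing modular function.
\item[(F3)] (Dedekind, Birkhoff.) Every nondistributive lattice has $N_5$ or $M_3$ as a sublattice.
\end{enumerate}

We also need a way to cut out sublattices of a power $L^n$. For $m,m'\in L$ and indices $i,j$, the set
\begin{equation}\label{eq:clause}
\{u\in L^n:\ u_i\le m\ \text{ or }\ u_j\ge m'\}
\end{equation}
is the union of an ideal and a filter, and is therefore a sublattice.

\medskip
\noindent\textit{Overview of the Proof.}
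Collapsing the full intervals of a decomposition-closed sublattice leaves a modular lattice (Lemma~\ref{lem:quot}). Its height function yields the submodular function of Theorem~\ref{thm:sub} (Lemma~\ref{lem:ext}). For Theorem~\ref{thm:super}, we describe moves along which a quasisupermodular function with minimizer set $Q$ cannot decrease (Lemma~\ref{lem:cycle}). We then arrange these moves in a cycle containing a strict increase, once in a power of $N_5$ and once in a power of $M_3$ (Lemmas~\ref{lem:N5} and~\ref{lem:M3}). Two further lattices give the lower bounds of Theorem~\ref{thm:trade} (Lemmas~\ref{lem:two} and~\ref{lem:power}). The upper bound is attained by a power of the function from Theorem~\ref{thm:sub}.

\section{Lemma 1 (Modularity of the Quotient)}

\begin{lemma}\label{lem:quot}
Let $Q$ be a decomposition-closed sublattice of $S$. For $a,b\in Q$, write $a\equiv b$ if $[a\wedge b,a\vee b]$ is full. Then $\equiv$ is a congruence of $Q$, and the quotient $Q/{\equiv}$ is a modular lattice.
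\end{lemma}

\begin{proof}
We check the conditions of (F1). Reflexivity and the first property hold by definition.

Suppose $[a,b]$ and $[b,c]$ are full, and let $s\in[a,c]$. Then $s\wedge b\in[a,b]$ and $s\vee b\in[b,c]$ both belong to $Q$, so $s\in Q$. Thus $[a,c]$ is full.

Suppose $[a,b]$ is full and $q\in Q$. If $s\in[a\wedge q,b\wedge q]$, then
\[
s\wedge a=a\wedge q\in Q,\qquad s\vee a\in[a,b]\subseteq Q,
\]
so $s\in Q$. If $s\in[a\vee q,b\vee q]$, then $s\vee b=b\vee q$ and $s\wedge b\in[a,b]$, so again $s\in Q$. Hence $\equiv$ is a congruence.

For the modular law, take $a,b,c\in Q$ with $a\le b$, and let
\[
a\vee(c\wedge b)\ \le\ s\ \le\ (a\vee c)\wedge b .
\]
Since $c\wedge b\le s\le b$, we have $s\wedge c=b\wedge c$. Since $a\le s\le a\vee c$, we have $s\vee c=a\vee c$. Both lie in $Q$, so $s\in Q$. Therefore $a\vee(c\wedge b)\equiv(a\vee c)\wedge b$. Comparable classes have comparable representatives, so the quotient is modular.
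\end{proof}

\section{Lemma 2 (Submodular Extension Lemma)}

Suppose that $Q$ is a decomposition-closed sublattice containing the bottom and the top of $S$. For $q\in Q$, let $r(q)$ be the height of the class of $q$ in $Q/{\equiv}$. For $s\in S$, let $s^{\uparrow}$ be the least element of $Q$ above $s$, and let $s^{\downarrow}$ be the greatest element of $Q$ below $s$.

\begin{lemma}\label{lem:ext}
The function $F(s):=r(s^{\uparrow})-r(s^{\downarrow})$ is submodular and realizes $Q$. Its values are integers not exceeding the length of $Q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:quot} and (F2), $r$ is an order-preserving modular function on $Q$. Moreover, for $a\le b$ in $Q$, we have $r(a)=r(b)$ exactly when $[a,b]$ is full. Every chain of the quotient lifts to a chain of $Q$, so $r$ is bounded by the length of $Q$.

It follows that $F$ is nonnegative, satisfies the stated bound, and vanishes on $Q$. If $F(s)=0$, then $[s^{\downarrow},s^{\uparrow}]$ is full. This interval contains $s$, so $s\in Q$.

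Because $Q$ is a sublattice, $(s\wedge t)^{\uparrow}\le s^{\uparrow}\wedge t^{\uparrow}$ and $(s\vee t)^{\uparrow}\le s^{\uparrow}\vee t^{\uparrow}$. Hence
\[
r\bigl((s\wedge t)^{\uparrow}\bigr)+r\bigl((s\vee t)^{\uparrow}\bigr)\le r(s^{\uparrow}\wedge t^{\uparrow})+r(s^{\uparrow}\vee t^{\uparrow})=r(s^{\uparrow})+r(t^{\uparrow}).
\]
Dually,
\[
r\bigl((s\wedge t)^{\downarrow}\bigr)+r\bigl((s\vee t)^{\downarrow}\bigr)\ge r(s^{\downarrow})+r(t^{\downarrow}).
\]
Subtracting the second inequality from the first shows that $F$ is submodular.
\end{proof}

\section{Lemma 3 (Cycle Obstruction)}

Fix $Q\subseteq S$. We say that there is a \emph{move} $s\to s'$ with \emph{witness} $t\in S$ if one of $s\wedge t$ and $s\vee t$ belongs to $Q$ and the other equals $s'$. The move is \emph{strict} if $t\notin Q$.

\begin{lemma}\label{lem:cycle}
If some cycle of moves contains a strict move, then $Q$ is not the minimizer set of a quasisupermodular function.
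\end{lemma}

\begin{proof}
Let $G$ be quasisupermodular with minimizer set $Q$. It suffices to show that $G(s)\le G(s')$ for every move, with strict inequality for a strict move.

Suppose $s\wedge t\in Q$. Then $G(t)\ge G(s\wedge t)$, strictly if $t\notin Q$. Applying \eqref{eq:weak} and \eqref{eq:strict} with $s$ and $t$ exchanged gives $G(s\vee t)\ge G(s)$, strictly if $t\notin Q$.

Suppose $s\vee t\in Q$. Then $G(s\vee t)\le G(t)$, and the contrapositive of \eqref{eq:strict} gives $G(s)\le G(s\wedge t)$. If $t\notin Q$, then $G(s\vee t)<G(t)$, and the contrapositive of \eqref{eq:weak} gives $G(s)<G(s\wedge t)$.
\end{proof}

\section{Constructions in Powers of $N_5$ and $M_3$}

\subsection{Lemma 4 (The Pentagon Case)}

\begin{lemma}\label{lem:N5}
Some sublattice $S$ of $N_5^{\,6}$ has a decomposition-closed sublattice $Q$ that is not the minimizer set of any quasisupermodular function on $S$.
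\end{lemma}

\begin{proof}
Let $N_6$ be the pentagon with one more element $w$ inserted between $x$ and $y$. It embeds in $N_5^{\,2}$ as the diagonal together with $(x,y)$. Reading indices modulo $3$, let $S$ consist of those $u\in N_6^{\,3}$ such that, for every $i$,
\[
(u_i\le y\ \text{ or }\ u_{i+1}\ge w)\qquad\text{and}\qquad(u_{i+1}\le w\ \text{ or }\ u_i\ge x).
\]
These conditions have the form \eqref{eq:clause}, so $S$ is a sublattice. Together they give
\begin{equation}\label{eq:zw}
u_i=z\ \Longrightarrow\ u_{i+1}=w .
\end{equation}
Let $Q$ be the set of elements of $S$ with no coordinate equal to $w$. It is a sublattice, because $N_6\setminus\{w\}$ is one.

Suppose $u,v\in S$ have meet and join in $Q$, and that $u_i=w$. If $v_i$ were comparable to $w$, then the meet or the join would have $w$ in coordinate $i$. So $v_i=z$, and \eqref{eq:zw} gives $v_{i+1}=w$. Repeating this argument twice, with the roles of $u$ and $v$ exchanged each time, gives $u_{i+2}=w$ and then $v_{i+3}=w$. This contradicts $v_{i+3}=v_i=z$. Hence $u\in Q$, and likewise $v\in Q$. So $Q$ is decomposition closed.

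The triples $(w,x,x)$, $(z,w,x)$ and $(x,y,x)$ belong to $S$, and they give two moves:
\[
\begin{array}{c|c|c|c}
s&\text{witness }t&\text{element of }Q&s'\\ \hline
(w,x,x)&(z,w,x)&s\wedge t=(0,x,x)&(1,w,x)\\
(1,w,x)&(x,y,x)&s\vee t=(1,y,x)&(x,w,x)
\end{array}
\]
The first is strict. Rotating the coordinates preserves $S$ and $Q$, so further moves lead from $(x,w,x)$ to $(x,x,w)$ and back to $(w,x,x)$. Lemma~\ref{lem:cycle} applies.
\end{proof}

\subsection{Lemma 5 (The Diamond Case)}

\begin{lemma}\label{lem:M3}
Some sublattice $S$ of $M_3^{\,8}$ has a decomposition-closed sublattice $Q$ that is not the minimizer set of any quasisupermodular function on $S$.
\end{lemma}

\begin{proof}
We write elements of $M_3^{\,8}$ as words $u=u_1\cdots u_8$. Call $u$ \emph{high} if $u_i\not\le a$ for some $i\le4$, and \emph{low} if $u_i\not\ge a$ for some $i\ge5$. Let $S$ consist of the words satisfying
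\begin{enumerate}
\item[(S1)] $u_1\le u_2\ge u_3\le u_4$ and $u_5\le u_6\ge u_7\le u_8$;
\item[(S2)] $u_5\le a$ or $u_4\ge a$;
\item[(S3)] $u_8=1$ if $u$ is high, and $u_1=0$ if $u$ is low.
\end{enumerate}
Condition (S1) is preserved by meets and joins, and the other two are conjunctions of conditions of the form \eqref{eq:clause}. So $S$ is a sublattice.

Define order-preserving maps $\pi_i:S\to\{0,1\}$ as follows. For $i\le4$, let $\pi_i(u)=1$ exactly when $u_i\ge a$. For $i\ge5$, let $\pi_i(u)=1$ exactly when $u_i\not\le a$. By (S1) and (S2),
\begin{equation}\label{eq:fence}
\pi_1\le\pi_2\ge\pi_3\le\pi_4\ge\pi_5\le\pi_6\ge\pi_7\le\pi_8 .
\end{equation}
Set
\[
\delta:=\sum_{k=1}^4(\pi_{2k}-\pi_{2k-1})\ \ge\ 0,\qquad Q:=\delta^{-1}(0).
\]
On $Q$, \eqref{eq:fence} gives $\pi_1\ge\pi_2\ge\dots\ge\pi_8$. In particular,
\begin{equation}\label{eq:allones}
u\in Q\ \text{ and }\ u_8=1\quad\Longrightarrow\quad\pi_i(u)=1\ \text{ for all } i .
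\end{equation}
Let $q^+=aaaa\,1111$. We have $\pi_i(u)=1$ for all $i$ if and only if $u\ge q^+$. Indeed, if all $\pi_i(u)$ equal $1$, then $u_1\ne0$, so $u$ is not low by (S3), and this forces $u_5=\dots=u_8=1$. The converse is clear. Thus every element of $S$ above $q^+$ lies in $Q$.

Let $u^*$ be obtained by reversing the word $u$ and exchanging the letters $0$ and $1$. This is an order-reversing involution of $S$ that exchanges high and low words. Since $\pi_i(u^*)=1-\pi_{9-i}(u)$, it preserves $Q$.

We claim that, for $u,v\in S$,
\begin{equation}\label{eq:iff}
u,v\in Q\quad\Longleftrightarrow\quad u\wedge v,\ u\vee v\in Q .
\end{equation}
First let $u$ and $v$ both be high, so that $u_8=v_8=(u\wedge v)_8=1$. By \eqref{eq:allones}, either side of \eqref{eq:iff} implies $u\wedge v\ge q^+$, and then all four elements lie in $Q$. The case where both are low follows by applying the involution.

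In the remaining case, one of $u,v$ is not high and one of them is not low. So one of $u_i,v_i$ lies in $\{0,a\}$ for each $i\le4$, and one of them lies in $\{a,1\}$ for each $i\ge5$. This gives
\[
\pi_i(u)+\pi_i(v)=\pi_i(u\wedge v)+\pi_i(u\vee v)\qquad\text{for all } i .
\]
To see this, note that the identity is trivial if $u_i$ and $v_i$ are comparable. Otherwise $\{u_i,v_i\}$ is $\{a,b\}$ or $\{a,c\}$, and both sides equal $1$. Hence $\delta(u)+\delta(v)=\delta(u\wedge v)+\delta(u\vee v)$, and \eqref{eq:iff} follows from $\delta\ge0$. Thus $Q$ is a decomposition-closed sublattice.

The word $e=0a0a\,11aa$ and the four witnesses below satisfy (S1)--(S3). We obtain the moves
\[
\begin{array}{c|c|c|c}
s&\text{witness }t&\text{element of }Q&s'\\ \hline
0a0a\,11aa&bbbb\,aaa1&s\wedge t=0000\,aaaa&b1b1\,11a1\\
b1b1\,11a1&cccc\,a111&s\vee t=1111\,1111&0c0c\,a1a1\\
0c0c\,a1a1&aaaa\,1111&s\vee t=a1a1\,1111&0000\,a1a1\\
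0000\,a1a1&aa00\,aaaa&s\wedge t=0000\,aaaa&aa00\,a1a1
\end{array}
\]
The words in the third column lie in $Q$ because on each of them all the $\pi_i$ agree. The first witness has $\delta=1$, so the first move is strict. The last word is $e^*$. The involution sends moves to moves, so four more moves lead from $e^*$ back to $e$. Lemma~\ref{lem:cycle} applies.
\end{proof}

\section{Lower Bounds on the Factors}

\subsection{Lemma 6 (The Factor Two)}

\begin{lemma}\label{lem:two}
There is a finite lattice $S$, with bottom $\mathbf 0$ and top $\mathbf 1$, in which $Q=\{\mathbf 0,\mathbf 1\}$ is decomposition closed but is not realized by a $\beta$-supermodular function for any $\beta<2$.
\end{lemma}

\begin{proof}
Let $P=\mathbb Z/21\mathbb Z$. For $i\in P$ put
\[
T_i=\{i,\,i+1,\,i+4\},\qquad T_i'=\{i,\,i+14,\,i+16\},\qquad L_i=T_i\cup T_i' .
\]
Every nonzero residue is a difference of two elements of $\{0,1,4,14,16\}$ in exactly one way. Hence any two points of $P$ lie in $L_i$ for exactly one $i$. (This is the usual cyclic model of the projective plane of order $4$.)

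Let $K$ consist of $\emptyset$, the singletons, the triples $T_i$ and $T_i'$, and $P$. This family is closed under intersection, so it is a lattice under inclusion. Call a set
\[
\{i,j,k\},\qquad j\in\{i+1,i+4\},\quad k\in\{i+14,i+16\},
\]
a \emph{transversal of $L_i$}. Let $\mathcal A$ be the set of all transversals, and for $X\in K$ let $\sigma(X)$ be the set of transversals that meet $X$. Define
\[
S:=\{(X,\mathcal X):\ X\in K,\ \sigma(X)\subseteq\mathcal X\subseteq\mathcal A\},
\]
ordered by inclusion in each component. This is a lattice, with
\begin{align*}
(X,\mathcal X)\wedge(Y,\mathcal Y)&=(X\cap Y,\ \mathcal X\cap\mathcal Y),\\
(X,\mathcal X)\vee(Y,\mathcal Y)&=(X\vee Y,\ \mathcal X\cup\mathcal Y\cup\sigma(X\vee Y)).
\end{align*}
Its bottom is $\mathbf 0=(\emptyset,\emptyset)$. Its top $\mathbf 1=(P,\mathcal A)$ is the only element with first component $P$.

\smallskip
\emph{$Q$ is decomposition closed.} We must show that elements $(X,\mathcal X)$ and $(Y,\mathcal Y)$ with meet $\mathbf 0$ and join $\mathbf 1$ lie in $Q$. This is clear if $X$ or $Y$ equals $P$. Otherwise $X$ and $Y$ are disjoint, each is a singleton or a triple, and $X\vee Y=P$.

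We find a point of $X$ and a point of $Y$ whose difference is not in $D=\{\pm2,\pm3\}$. If both sets are singletons, their points will do, since two points with difference in $D$ lie in a common triple of $K$. Suppose instead that $X$, say, is a triple. It contains points $j,j'$ with $j-j'\in D$. The differences between elements of $D$ are $0,\pm1,\pm4,\pm5,\pm6$, and none of these is in $D$. So for any $k\in Y$, one of $k-j$ and $k-j'$ is outside $D$.

The two points found lie in some $L_i$, and they form neither $\{i+1,i+4\}$ nor $\{i+14,i+16\}$. So some transversal contains both. It belongs to $\sigma(X)\cap\sigma(Y)\subseteq\mathcal X\cap\mathcal Y$, which contradicts the assumption that the meet is $\mathbf 0$.

\smallskip
\emph{The bound.} Write $[X]=(X,\sigma(X))$ and $[i]=[\{i\}]$. The formula for joins gives $[X]\vee[Y]=[X\vee Y]$. A transversal containing two points of $L_i$ must be a transversal of $L_i$. Consequently, a transversal meeting both $T_i$ and $T_i'$ contains $i$, and no transversal contains $\{i+1,i+4\}$ or $\{i+14,i+16\}$. Therefore
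\begin{align*}
[T_i]\wedge[T_i']&=[i],&[T_i]\vee[T_i']&=\mathbf 1,\\
[i+1]\vee[i+4]&=[T_i],&[i+1]\wedge[i+4]&=\mathbf 0,\\
[i+14]\vee[i+16]&=[T_i'],&[i+14]\wedge[i+16]&=\mathbf 0.
\end{align*}
Let $R$ be the set of all $[i]$, $[T_i]$ and $[T_i']$. Let $F$ be a $\beta$-supermodular function realizing $Q$, and choose $u\in R$ with $F(u)$ least. By the display, there are $s,t\in R$ such that one of $s\wedge t$ and $s\vee t$ is $u$ and the other is in $Q$. Then
\[
2F(u)\le F(s)+F(t)\le\beta F(u).
\]
Since $F(u)>0$, we get $\beta\ge2$.
\end{proof}

\subsection{Lemma 7 (Growth with the Length)}

\begin{lemma}\label{lem:power}
Let $N=2^j$ with $j\ge0$ an integer. There is a finite lattice $S$ with a decomposition-closed sublattice $Q$ of length $N+2$ such that, whenever an $\alpha$-submodular and $\beta$-supermodular function realizes $Q$,
\[
\beta\ \ge\ \frac{1}{2\alpha^3}\Bigl(\frac2\alpha\Bigr)^{j}.
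\]
\end{lemma}

\begin{proof}
Let $V=\mathbb F_2^{\,N+2}$. Fix a hyperplane $H$ and a line (a one-dimensional subspace) $E\subseteq H$. Let $M$ be the set of subspaces that contain $E$ or are contained in $H$. As the union of a filter and an ideal, $M$ is a sublattice of the lattice of subspaces. It has length $N+2$. Put
\[
S_0=\{(U,W)\in M^2:\ U\subseteq W\},\qquad Q=\{(W,W):\ W\in M\},
\]
and consider the three elements
\[
e=(0,E)\ <\ g=(E,H)\ <\ f=(H,V)
\]
of the lattice $S_0$. Form $S$ by adding one element $z$ that lies above exactly the elements $\le e$ of $S_0$, and below exactly the elements $\ge f$. Then $S$ is a lattice containing $S_0$ as a sublattice. For $v$ incomparable to $z$, we have $z\wedge v=e\wedge v$ and $z\vee v=f\vee v$.

\smallskip
\emph{$Q$ is decomposition closed.} On $S_0$, the modular function $\dim W-\dim U$ realizes $Q$. By Proposition~\ref{prop:easy}, this settles pairs in $S_0$. It remains to see that $z\wedge v$ and $z\vee v$ never both lie in $Q$. If $v$ is comparable to $z$, one of them is $z$. Otherwise write $v=(U,W)$, so that
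\[
z\wedge v=(0,\,E\cap W),\qquad z\vee v=(H+U,\,V).
\]
If the second is in $Q$, then $U\not\subseteq H$. Since $U\in M$, this gives $E\subseteq U\subseteq W$, and so the first equals $e\notin Q$.

\smallskip
\emph{The bound.} Let $F$ be an $\alpha$-submodular and $\beta$-supermodular function realizing $Q$. Since $z\wedge g=e$ and $z\vee g=f$,
\begin{equation}\label{eq:g}
F(g)\le\beta\,\bigl(F(e)+F(f)\bigr).
\end{equation}
For $s\in S$ and $q\in Q$ we also have
\begin{equation}\label{eq:split}
F(s\wedge q)+F(s\vee q)\le\alpha F(s).
\end{equation}
Choose subspaces $E=W_0\subset W_1\subset\dots\subset W_N=H$ of consecutive dimensions, and put $d_i=(W_{i-1},W_i)$. For $h\le i\le k$, the meet and join of $(W_h,W_k)$ with $(W_i,W_i)$ are $(W_h,W_i)$ and $(W_i,W_k)$. Starting from $g$ and bisecting $j$ times, \eqref{eq:split} gives
\begin{equation}\label{eq:sum}
\sum_{i=1}^N F(d_i)\le\alpha^jF(g).
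\end{equation}

Next we compare each $d_i$ with $e$ and $f$. Take a line $X\subseteq W_i$ not contained in $W_{i-1}$, and let $Y$ be the third line of the plane $X+E$. Both lie in $H$, so they belong to $M$. Then
\[
d_i\wedge(X,X)=(0,X),\qquad(0,X)\vee(Y,Y)=(Y,X+E),\qquad(Y,X+E)\wedge(E,E)=e .
\]
Three applications of \eqref{eq:split} give $F(e)\le\alpha^3F(d_i)$. Dually, take a hyperplane $X'$ containing $W_{i-1}$ but not $W_i$, and let $Y'$ be the third hyperplane containing $X'\cap H$. Both contain $E$, so they belong to $M$. Then
\[
d_i\vee(X',X')=(X',V),\quad(X',V)\wedge(Y',Y')=(X'\cap H,Y'),\quad(X'\cap H,Y')\vee(H,H)=f,
\]
and so $F(f)\le\alpha^3F(d_i)$. Summing over $i$ and using \eqref{eq:sum} and \eqref{eq:g},
\[
N\bigl(F(e)+F(f)\bigr)\ \le\ 2\alpha^{j+3}F(g)\ \le\ 2\alpha^{j+3}\beta\,\bigl(F(e)+F(f)\bigr).
\]
Since $F(e)+F(f)>0$, the lemma follows.
\end{proof}

\section{Assembly}

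\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Adjoin a new bottom and a new top to both $S$ and $Q$. The new elements are comparable to everything, and a comparable pair coincides with its own meet and join. So the enlarged sublattice is still decomposition closed. It has length $\ell+2$. Apply Lemma~\ref{lem:ext} and restrict the resulting function to $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
By \cite[Theorem 1]{AY}, condition (a) implies (b), even with a modular function. Supermodular functions are quasisupermodular, so (b) implies (c). If (a) fails, then $\mathcal V$ contains $N_5$ or $M_3$ by (F3). It therefore contains the lattice of Lemma~\ref{lem:N5} or that of Lemma~\ref{lem:M3}, and (c) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
For $\alpha=2$ the upper bound is Proposition~\ref{prop:easy}. Otherwise $0<p\le1$. Let $Q$ be a decomposition-closed sublattice of length at most $\ell$, and let $F$ be the function given by Theorem~\ref{thm:sub}. Then $F^p$ realizes $Q$. Using in turn the concavity of $\xi\mapsto\xi^p$, the submodularity of $F$, and the subadditivity of $\xi\mapsto\xi^p$, we get
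\begin{align*}
F(s\wedge t)^p+F(s\vee t)^p&\le2^{1-p}\bigl(F(s\wedge t)+F(s\vee t)\bigr)^p\\
&\le2^{1-p}\bigl(F(s)+F(t)\bigr)^p\ \le\ \alpha\,\bigl(F(s)^p+F(t)^p\bigr).
\end{align*}
So $F^p$ is $\alpha$-submodular. If $s\wedge t$ and $s\vee t$ both lie in $Q$, then $F(s)=F(t)=0$. If not, then $F(s\wedge t)^p+F(s\vee t)^p\ge1$, while $F(s)^p+F(t)^p\le2(\ell+2)^p$. Hence $F^p$ is $2(\ell+2)^p$-supermodular.

Lemma~\ref{lem:two} gives the lower bound $2$, with a sublattice of length $1$ and with no use of submodularity. This also covers the bound $\ell^{\,p}/48$ when $\ell\le2$. For $\ell\ge3$, let $N=2^j$ be the largest power of two with $N+2\le\ell$. Then $\ell\le2N+1\le3N$. Since $(2/\alpha)^j=N^p$ and $2\alpha^3\le16$, Lemma~\ref{lem:power} gives
\[
B(\alpha,\ell)\ \ge\ \frac{N^p}{16}\ \ge\ \frac{\ell^{\,p}}{48}.\qedhere
\]
\end{proof}

\section{Closing Remarks}

In Proposition~\ref{prop:easy}, the submodular inequality makes a minimizer set a sublattice, and the supermodular inequality makes it decomposition closed. For the converse on general finite lattices the roles are crossed. Decomposition-closedness of a sublattice guarantees a submodular realization, but it does not guarantee a supermodular one.

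The closest earlier work is \cite{AY}, which supplies the question, the distributive case and the pentagon example. In distributive lattices, the same closure condition occurs under the name \emph{embedded sublattice} in the study of torus orbits of Hibi varieties; see Lakshmibai and Mukherjee \cite[Definition 3.9]{LM}, and Wagner \cite{Wagner} for the orbit decomposition.

For distributive lattices it is classical that every sublattice is a submodular minimizer set \cite{Fujishige}. Seshadhri and Vondr\'ak \cite[Lemma 3.1]{SV} prove this for the Boolean cube using the Hamming distance to the sublattice. The function in Lemma~\ref{lem:ext} is a variant of such distance functions. What is added here is Lemma~\ref{lem:quot}, which provides a suitable height function when neither $S$ nor $Q$ is modular. That lemma parallels the known fact that the intervals on which a modular function is constant define a congruence with modular quotient \cite{FT}.

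Cycles of forced strict inequalities, as in Lemma~\ref{lem:cycle}, are a familiar obstruction to numerical representation. Elbracht, Kneip and Teegen \cite{EKT} use a dependency digraph in this way when studying sublevel sets of submodular functions. Chambers and Echenique \cite{CE} study which preferences on a finite lattice have a supermodular representation. In our setting only the lowest level set is prescribed, and the difficulty is to close a cycle while keeping that set a decomposition-closed sublattice.

The lattices in Lemmas~\ref{lem:two} and~\ref{lem:power} are not modular. Lemma~\ref{lem:M3} shows that $\beta=1$ is unattainable for modular lattices as well, but we have not determined the best tradeoff within that class.

\appendix

\section{The $N_5\times N_5$ Counterexample}\label{app:diag}

We check that Theorem~\ref{thm:sub} needs its closure hypothesis. Let $F\ge0$ be a submodular function on $N_5\times N_5$ that vanishes on the diagonal, which is a sublattice. Pairing $(0,y)$ with $(x,x)$, then $(0,x)$ with $(z,z)$, and then $(z,1)$ with $(y,y)$ gives
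\[
F(0,y)\ge F(0,x)+F(x,y),\qquad F(0,x)\ge F(z,1),\qquad F(z,1)\ge F(0,y).
\]
Adding these shows that $F(x,y)=0$. So $F$ does not realize the diagonal.

\section{A Worked Example}\label{app:example}

Take $S=N_5$ and $Q=\{x\}$, which is shown in \cite{AY} to have no modular realization. After new bounds $\bot$ and $\top$ are adjoined, $Q$ becomes the chain $\bot<x<\top$. Neither of its steps is full, so $r(\bot)=0$, $r(x)=1$ and $r(\top)=2$. Lemma~\ref{lem:ext} gives
\[
F(x)=0,\qquad F(0)=F(y)=F(1)=1,\qquad F(z)=2 .
\]
The only incomparable pairs are $x,z$ and $y,z$. On them $F$ sums to $2$ and $3$, while $F(0)+F(1)=2$. So $F$ is submodular.

For the indicator function of $S\setminus Q$, the corresponding sums are $1$ and $2$, again against $2$. That function is therefore supermodular. Thus the pentagon example has both kinds of realization, and the larger lattices of Lemmas~\ref{lem:N5} and~\ref{lem:M3} exhibit a stronger failure.

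\end{document}
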